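# Optimal Model Averaging for Conditional Generative Models under a Budget of Generator Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional generative models are often available only as samplers, and each draw is costly. Gong, He and Zhang (2026) showed that an input-dependent mixture of $M$ such models, fitted on $n$ observations with at least $nM$ draws, is asymptotically optimal in conditional maximum mean discrepancy under rate and stability conditions. We determine when such optimality is possible with any budget of $T$ adaptively chosen draws. For $\kappa$-Hölder scores on a $p$-dimensional support, it is necessary and sufficient that the oracle risk dominate three explicit terms, due to the observations, the draws, and the training of the generators on the same data. The draw term has phase transitions at $\kappa=p/2$ and $\kappa=p/4$. Our bounds match up to a squared logarithm at these two values, and up to constants at all others, uniformly in $n$, $T$ and $M$. A multiscale stochastic gradient method attains them in polynomial time, without any stability assumption. When $\kappa<p/4$, two draws per observation give the same rate as an unlimited budget, however many generators there are.

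**Keywords:** conditional generative model, model averaging, mixture-of-experts, query complexity, minimax lower bound

## 1 Introduction

Generative models for text, images and tabular responses are now plentiful, and different models do well on different inputs. Statistically, each is a conditional distribution from which one can sample. It is natural to mix them with weights that depend on the input. Learning the weights consumes two resources: real observations, which describe the target, and generator calls, which describe the candidates.

Gong, He and Zhang (2026), henceforth GHZ, formulated this problem through the conditional maximum mean discrepancy (MMD). Their method, MoEMA, calls each of $M$ generators $N_g$ times at each of $n$ inputs and then fits a neural softmax gate. Their main results, Theorems 4 and 5, state that its risk is asymptotically that of the best gate with $\kappa$-Hölder scores. Write $\xi$ for this oracle risk, $p$ and $q$ for the intrinsic and ambient input dimensions, and $a_n$ for the rate at which the fitted generators approach their limits. The hypotheses include

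$$
M^2n^{-\kappa/(2\kappa+p\log q)}+n^{-1/2}+a_n=o(\xi),\tag{1}
$$

together with conditions on the network size and, out of sample, on the stability of generator training.

We replace these hypotheses by a necessary and sufficient condition for an arbitrary budget of $T$ calls:

$$
\psi+\chi+a_n=o(\xi).\tag{2}
$$

With $\gamma=p/(2\kappa)$, the two rates are as follows.

| Smoothness | Observation term $\psi$ | Call term $\chi$ |
|---|---|---|
| $\kappa\ge p/2$ | $\min\{(M^{1-\gamma}/n)^{1/(1+\gamma)},\ n^{-1/2}\}$ | $\min\{(M/T)^{1/2},\ T^{-1/3}\}$ |
| $p/4\le\kappa\le p/2$ | $n^{-1/(1+\gamma)}$ | $\min\{(M^{2-\gamma}/T)^{1/(1+\gamma)},\ T^{-1/3}\}$ |
| $\kappa\le p/4$ | $n^{-1/(1+\gamma)}$ | $T^{-1/(1+\gamma)}$ |

At $\kappa\in\{p/4,p/2\}$, our sufficient condition has an extra squared logarithm.

Three consequences stand out. First, under the assumptions of GHZ, optimality can be achieved with $2n$ calls in place of $nMN_g$, and stability can be dropped. Second, the number of calls per observation needed to make full use of the data is bounded for rough gates, is a fractional power of the effective pool size for intermediate smoothness, and grows polynomially in $n$ for smooth gates, even when $M=2$. Third, $a_n=o(\xi)$ cannot be weakened without further assumptions on training, although $a_n$ is a distance and $\xi$ is a squared distance.

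The method rests on a simple observation. Fine-scale features of a smooth gate have small amplitude, so a short random list of generators suffices to represent them. We therefore use a different list at each scale and divide the calls among the scales.

Section 2 discusses earlier work. Sections 3 and 4 describe the problem and the method, Section 5 states the results, and Section 6 discusses their limits. All proofs are in the Supplementary Material below.

## 2 Related Work

### 2.1 Combining and Comparing Generative Models

Averaged MMD was proposed for evaluating conditional generators by Huang, Lam and Zhang (2022). Rezaei, Farnia and Li (2025) and Dibaei Nia and Farnia (2026) learn constant mixtures of unconditional generators from sequential samples.

The closest result on call budgets is due to Song, Ma, Yang and Shao (2026). They find the minimax separation rate for testing which of two independently trained conditional generators is better. Their rate contains a term $T^{-1/2}$, valid under adaptive calls. Our lower bound uses the same device as theirs: binary generators whose means carry random signs on small regions. Learning a gate requires an information bound for many generators and regions jointly, and this produces the dependence on $M$ and $\kappa$ in the table.

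### 2.2 Model Averaging and Aggregation

Asymptotic optimality is the standard criterion in frequentist model averaging (Hansen, 2007). For constant weights and known predictors, optimal convex aggregation rates were established by Tsybakov (2003) and Lecué (2013). For bounded $M$, our $\psi$ is the classical nonparametric regression rate (Stone, 1982).

Learning with few queried attributes or experts was studied by Cesa-Bianchi, Shalev-Shwartz and Shamir (2011), Hazan and Koren (2012), and Saad and Blanchard (2021). Our two-call gradient estimate follows the sampling idea of the first two papers. We also use Maurey's sparsification argument (Pisier, 1981) and the offset method of Liang, Rakhlin and Sridharan (2015).

### 2.3 Mixture-of-Experts and Multiscale Learning

Gao, He and Yang (2026) prove asymptotic optimality for input-dependent averages of pretrained predictors. He et al. (2026) give oracle bounds for dense and sparse routers. In both works the experts' predictions are evaluated directly, so no simulation budget arises.

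Running gradient methods on all scales of a function at once is an idea of Gaillard and Gerchinovitz (2015), developed further by Liautaud, Gaillard and Wintenberger (2024). Dividing simulation effort among scales is familiar from multilevel Monte Carlo (Giles, 2008). The additional ingredient here is a decomposition of the gate into nonnegative layers, each of which can use its own subsample of the pool.

## 3 Problem Setting and the MMD Criterion

Write $[N]=\{1,\dots,N\}$, and let $\Delta^{N-1}$ be the probability simplex in $\mathbb R^N$. The data $\mathcal D_n=\{(x_i,y_i)\}_{i\in[n]}$ are i.i.d., with $x_i\sim P_X$ on $\mathcal X\subset[0,1]^q$ and $y_i\sim P(\cdot\mid x_i)$. If several responses are observed at an input, our method needs only one.

The fitted generators $\widehat Q^{(m)}(\cdot\mid x)$, $m\in[M]$, may depend arbitrarily on $\mathcal D_n$ and on auxiliary randomness. As in GHZ, we compare them with nonrandom limiting generators $Q_*^{(m)}$.

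**Definition 1.** A *procedure with budget $T$* sees $\mathcal D_n$ and makes at most $T$ calls. In each call it chooses $(m,x)\in[M]\times\mathcal X$, using the data, earlier outputs and private randomness, and receives a fresh draw from $\widehat Q^{(m)}(\cdot\mid x)$. It then returns a *gate*, that is, a measurable map $\widehat w:\mathcal X\to\Delta^{M-1}$.

Let $k$ be a kernel on the response space, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(y)=k(\cdot,y)$. Let $\mu(x)$, $\widehat\mu_m(x)$ and $\mu_m(x)$ be the means of $\phi$ under $P(\cdot\mid x)$, $\widehat Q^{(m)}(\cdot\mid x)$ and $Q_*^{(m)}(\cdot\mid x)$. The MMD between two laws is the $\mathcal H$-distance between these means. Put

$$
\|f\|^2=\int\|f(x)\|_{\mathcal H}^2\,dP_X(x),\qquad f_w=\sum_mw_m\mu_m,\qquad \widehat f_w=\sum_mw_m\widehat\mu_m .
$$

The two risks of a gate are

$$
R_*(w)=\|f_w-\mu\|^2,\qquad \widehat R(w)=\|\widehat f_w-\mu\|^2 .
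$$

For a fixed gate, these are the limiting in-sample risk and the out-of-sample risk of GHZ.

**Definition 2.** Let $\alpha$ be the largest integer strictly below $\kappa>0$. The class $\mathcal G^\kappa(c_0)$ consists of functions on $[0,1]^q$ whose partial derivatives of order at most $\alpha$ are bounded by $c_0$, and whose derivatives of order $\alpha$ are $(\kappa-\alpha)$-Hölder with constant $c_0$. The oracle class is

$$
\mathcal W=\{\operatorname{softmax}(g):g_m\in\mathcal G^\kappa(c_0)\text{ for all }m,\ g_M=0\}.
$$

This is the class of GHZ, with the scores defined on the cube so that their partial derivatives make sense.

Let $\xi_*=\inf_{\mathcal W}R_*$ and $\widehat\xi=\inf_{\mathcal W}\widehat R$. **A statement about $(R,\xi)$ is asserted for both $(R_*,\xi_*)$ and $(\widehat R,\widehat\xi)$.** With $\widehat a=\max_m\sup_x\|\widehat\mu_m(x)-\mu_m(x)\|_{\mathcal H}$, the triangle inequality gives

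$$
\big|\widehat R(w)^{1/2}-R_*(w)^{1/2}\big|\le\widehat a,\qquad \big|\widehat\xi^{1/2}-\xi_*^{1/2}\big|\le\widehat a .\tag{3}
$$

## 4 Multiscale Model Averaging Methodology

### 4.1 The Target Accuracy

Throughout, $n\ge1$ and $T,M\ge2$. For $\epsilon\in(0,1]$, put $\bar M(\epsilon)=\min\{M,1/\epsilon\}$ and

$$
n_*(\epsilon)=\epsilon^{-1-\gamma}\bar M(\epsilon)^{(1-\gamma)_+},\qquad
T_*(\epsilon)=\begin{cases}\epsilon^{-2}\bar M(\epsilon),&\gamma\le1,\\ \epsilon^{-1-\gamma}\bar M(\epsilon)^{(2-\gamma)_+},&\gamma>1.\end{cases}\tag{4}
$$

These will be the numbers of observations and calls needed for accuracy $\epsilon$. Both decrease continuously and strictly from $\infty$ to $1$. Define $\psi$ and $\chi$ by $n_*(\psi)=n$ and $T_*(\chi)=T$, which gives the table in Section 1, and set

$$
\rho=\max\{\psi,\chi\}.
$$

### 4.2 A Layered Gate with Subsampled Generators

Partition $[0,1]^q$ into dyadic cubes of side $2^{-j}$. On each cube that meets $\mathcal X$, take the tensor Bernstein polynomials of degree $\alpha$ in each variable, extended by zero outside the cube. Call the resulting functions $b_u$, $u\in U_j$, with disjoint index sets for different $j$. They satisfy $b_u\ge0$ and $\sum_{u\in U_j}b_u=1$ on $\mathcal X$.

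Let $B=2e^{2c_0}$, and let $\Lambda$ and $j_0$ be the constants of Lemma 1 in Section A.1. Put $t_j=4^{-j\kappa}$, and let $j_1$ be the smallest $j\ge j_0$ with $t_j\le\rho$. The *levels* are $j_0,\dots,j_1$, and their masses are

$$
\lambda_j=\Lambda2^{-j\kappa}\quad(j_0<j\le j_1),\qquad \lambda_{j_0}=1-\sum_{j_0<j\le j_1}\lambda_j .
$$

Set $t_*=\rho\bar M(\rho)$ if $\gamma\le2$, and $t_*=\rho$ if $\gamma>2$. Define

$$
\omega_j=(t_j/t_*)^{1-\gamma/2},\qquad M_j=\min\big\{M,\lceil t_j/(\rho\,\omega_j)\rceil\big\}.
$$

Level $j$ receives a list $m(j,1),\dots,m(j,M_j)$ of generators. If $M_j=M$, the list is $1,\dots,M$. Otherwise its entries are drawn uniformly from $[M]$, independently of each other and of everything else.

Let $\Theta$ be the product, over all levels $j$ and all $u\in U_j$, of the capped simplices

$$
\{\theta_u\in\Delta^{M_j-1}:\max_r\theta_{u,r}\le B^2/M_j\}.
$$

Each $\theta\in\Theta$ defines the gate

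$$
w_{\theta,m}(x)=\sum_j\lambda_j\sum_{u\in U_j}b_u(x)\sum_{r:\,m(j,r)=m}\theta_{u,r}.
$$

We abbreviate $f_{w_\theta}$ and $\widehat f_{w_\theta}$ to $f_\theta$ and $\widehat f_\theta$.

### 4.3 Fitting with Two Calls per Step

We minimise the convex criterion

$$
\widehat L(\theta)=\frac1n\sum_{i=1}^n\|\widehat f_\theta(x_i)-\phi(y_i)\|_{\mathcal H}^2 .
$$

It cannot be evaluated exactly, but two calls give an unbiased estimate of its gradient. With $c_1$ from Assumption 3 below, set $J_j=(\alpha+1)^qc_12^{jp}$, $S=\lfloor T/2\rfloor$, and

$$
V_j=\lambda_j^2J_jM_j,\qquad \pi_j=\frac{V_j^{1/3}}{\sum_{j'}V_{j'}^{1/3}},\qquad \eta_j=\frac{B\sqrt{J_j\pi_j}}{4\lambda_jM_j^{3/2}\sqrt S}.
$$

**Algorithm 1.** Let every block of $\theta^1$ be uniform. For $s=1,\dots,S$:

1. Draw $i$ uniformly from $[n]$, a level $j$ with probability $\pi_j$, and $r$ uniformly from $[M_j]$.
2. Call generator $m(j,r)$ at $x_i$ to obtain $Y'$. Draw an index from $w_{\theta^s}(x_i)$, and call that generator at $x_i$ to obtain $Y''$.
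3. For $u\in U_j$, set
$$G^s_{u,r}=2\lambda_jM_j\pi_j^{-1}b_u(x_i)\{k(Y',Y'')-k(Y',y_i)\}.$$
Set all other coordinates of $G^s$ to zero.
4. For $u\in U_j$, let $\theta_u^{s+1}$ be the Euclidean projection of $\theta_u^s-\eta_jG_u^s$ onto its capped simplex. Leave the other blocks unchanged.

Return $\widehat w=w_{\bar\theta}$, where $\bar\theta=S^{-1}\sum_{s=1}^S\theta^s$.

A step changes at most $(\alpha+1)^q$ blocks, each of dimension $M_j\le\lceil\sqrt T\rceil$. The number of arithmetic operations is therefore polynomial in $T$, whatever the value of $M$. Unvisited blocks stay uniform and need not be stored, so $\mathcal X$ need not be known.

## 5 Theoretical Results

We use three assumptions for the upper bounds. In these bounds, $C$ and $c$ denote positive constants that depend only on $(\kappa,p,q,c_0,c_1)$.

**Assumption 1.** The kernel is measurable, $|k|\le1$, and $\mathcal H$ is separable.

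Any bounded kernel can be rescaled to meet the bound. Separability serves only to avoid measurability questions, and it holds for continuous kernels on separable spaces.

**Assumption 2.** $\widehat a=O_p(a_n)$.

This is Assumption 1 of GHZ. For generators trained on independent data, we may condition on them and take $\widehat a=0$.

**Assumption 3.** For each $j\ge0$, the set $\mathcal X$ meets at most $c_12^{jp}$ dyadic cubes of side $2^{-j}$, where $p>0$.

Every subset of a compact $p$-dimensional submanifold has this property, so the manifold assumption of GHZ is covered.

### 5.1 Oracle Inequality and Asymptotic Optimality

Put $\ell=1$ if $\kappa\notin\{p/4,p/2\}$, and $\ell=\log^2(e/\rho)$ otherwise.

**Theorem 1.** *Under Assumptions 1 and 3, Algorithm 1 makes at most $T$ calls and satisfies*

$$
\sqrt{R(\widehat w)}\le\sqrt\xi+\sqrt{Z+C\widehat a},
$$

*where $Z\ge0$ is a random variable with $\mathbb EZ\le C\ell\rho$.*

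The inequality has leading constant one and places no restriction on the relative sizes of $n$, $T$ and $M$. It requires no smoothness of the target or of the generators in $x$.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $(\ell\rho+a_n)/\xi_*\to0$. Then Algorithm 1 satisfies*

$$
R(\widehat w)\le\{1+o_p(1)\}\,\xi.\tag{5}
$$

*If, in addition, $\mathcal W$ contains a minimiser of $R_*$ over all gates, then $R(\widehat w)/\xi\to1$ in probability.*

Like a neural gate, $\widehat w$ need not belong to $\mathcal W$ and may beat the oracle. The additional hypothesis, that the population-optimal gate is smooth, only excludes this possibility. Theorems 1 and 2 are proved in Section A.

To compare with GHZ, take any $T\ge2n$. By (4), both $n_*(\epsilon)$ and $T_*(\epsilon)$ are at most $M\epsilon^{-\max\{2,1+\gamma\}}$. Hence

$$
\rho\le M^{1/2}\max\{n^{-1/2},n^{-2\kappa/(2\kappa+p)}\},
$$

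and the factor $M^{1/2}$ can be removed when $T\ge nM$. For $q\ge2$, both exponents strictly exceed $\kappa/(2\kappa+p\log q)$. Thus (1) implies the rate hypothesis of Theorem 2 with a polynomial margin, already with $2n$ calls.

### 5.2 Lower Bound and the Exact Threshold

The lower bound needs a nontrivial kernel and a design that is truly $p$-dimensional.

**Assumption 4.** (a) There are responses $y_+,y_-$ with $\|\phi(y_+)-\phi(y_-)\|_{\mathcal H}=2d>0$.

(b) $P_X$ is nonatomic, and there are $c_2,c_3\in(0,1/2]$ with the following property. For each integer $J\ge1$ and $h=c_2J^{-1/p}$, there are $J$ points at mutual distances at least $4h$ whose balls of radius $h$ each have mass at least $c_3/J$.

Part (b) holds for the uniform distribution on $[0,1]^p$ or on a compact $p$-dimensional submanifold. We fix $k$ and $P_X$. An *instance* consists of a target, a limiting pool, and a rule producing the fitted pool from the data. The procedure does not know the instance.

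**Theorem 3.** *Under Assumptions 1 and 4, there is $c>0$, depending only on $(\kappa,p,q,c_0,c_2,c_3,d)$, with the following property. For all $n,T,M$, all $a\in[0,1]$, all $\zeta\in[0,d^2/2]$ and every procedure with budget $T$, there is an instance with $\widehat a\le a$, $\xi_*=\zeta$ and $\zeta\le\widehat\xi\le\zeta+a$ on which*

$$
\mathbb P\{R(\widehat w)\ge\xi+c(\rho+a)\}\ge c .
$$

The theorem covers every adaptive allocation of calls, including calls at unobserved inputs. Its proof shows that the term $a$ persists even if the fitted generators are revealed exactly.

**Theorem 4.** *Suppose Assumptions 1, 3 and 4 hold and $\kappa\notin\{p/4,p/2\}$. Let $T$, $M$, $a_n\in[0,1]$ and $\zeta_n\in(0,d^2/2]$ vary arbitrarily with $n$. Some sequence of procedures with budget $T$ satisfies (5) uniformly over instances with $\widehat a\le a_n$ and $\xi_*\ge\zeta_n$ if and only if*

$$
(\psi+\chi+a_n)/\zeta_n\to0 .
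$$

Theorems 3 and 4 are proved in Section B.

Calls cease to be the bottleneck once $T$ is of order $T_*(\psi)$. Away from the two critical values, the required number of calls per observation is therefore of order

$$
\frac{T_*(\psi)}{n}=\begin{cases}\bar M(\psi)^{\gamma}\,\psi^{\gamma-1},&\kappa>p/2,\\ \bar M(\psi)^{2-\gamma},&p/4<\kappa<p/2,\\ 1,&\kappa<p/4.\end{cases}
$$

For $\kappa<p/2$ and growing $M$, calling every generator at every input is more than is needed. For $\kappa>p/2$ with $M$ and $N_g$ bounded, it is too little: no method with that budget can improve on the threshold $n^{-1/2}$, although the data alone would allow $n^{-2\kappa/(2\kappa+p)}$.

## 6 Discussion

We have characterised asymptotic optimality for input-dependent averaging of conditional generators in terms of observations, calls and data reuse. The upper bounds concern Algorithm 1. We do not claim that the neural estimator of GHZ attains them, and we report no experiments.

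Several questions remain. The logarithmic gaps at $\kappa=p/4$ and $\kappa=p/2$ are open. The method uses the smoothness and dimension parameters, and its constants can be large when $q$ is large. Bounded scores force every oracle weight to be of order $1/M$, and the bounds that are free of $M$ rely on this feature of the GHZ class. Finally, the lower bounds use one response per input, generators that are irregular in $x$, and, for the term $a_n$, an unrestricted training rule. Replicated responses or additional structure could lower the threshold.

# Supplementary Material

## A Proofs of Theorems 1 and 2

All mean embeddings, and all their mixtures, lie in the unit ball of $\mathcal H$.

### A.1 A Nonnegative Multiscale Representation

**Lemma 1.** *There are $\Lambda$ and $j_0$, depending only on $(\kappa,q,c_0)$, such that $\lambda_{j_0}\ge3/4$ and the following holds. For each $w\in\mathcal W$ there are vectors $\vartheta_u\in\Delta^{M-1}$, with entries in $[1/(BM),B/M]$, for which $\widetilde w=\sum_j\lambda_j\sum_{u\in U_j}b_u\vartheta_u$ satisfies*

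$$
\sup_{x\in\mathcal X}\|\widetilde w(x)-w(x)\|_1\le C\sqrt\rho .
$$

*Proof.* Put $v_m=Mw_m=e^{g_m}/(M^{-1}\sum_{m'}e^{g_{m'}})$. The numerator and denominator have $\kappa$-Hölder norm at most $C$, and the denominator is at least $e^{-c_0}$. So $v_m$ has Hölder norm at most $C$, uniformly in $M$. Also $2/B\le v_m\le B/2$ and $\sum_mv_m=M$.

On each cube of level $j$, let $v_m^{(j)}$ be the Taylor polynomial of $v_m$ of order $\alpha$ at the centre. Then $\|v_m-v_m^{(j)}\|_\infty\le C2^{-j\kappa}$, and $\sum_mv_m^{(j)}=M$ by linearity.

By rescaling and equivalence of norms, the Bernstein coefficients of a polynomial of degree at most $\alpha$ on a cube are bounded by $C$ times its supremum there. Choose $\Lambda$ so that, for every $j\ge1$, the level-$j$ coefficients of $v_m^{(j)}-v_m^{(j-1)}$ are at most $\Lambda2^{-j\kappa}/2$ in absolute value. The coefficients of $v_m^{(j)}$ itself differ by at most $C2^{-j}$ from the value of $v_m$ at the centre. Choose $j_0$ so that $C2^{-j_0}$ and $\sum_{j>j_0}\Lambda2^{-j\kappa}$ are both at most $1/(2B)\le1/4$.

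Let $z_{u,m}$ be the coefficients of $v_m^{(j_0)}$ for $u\in U_{j_0}$, and those of $v_m^{(j)}-v_m^{(j-1)}$ for $u\in U_j$ with $j>j_0$. Their sums over $m$ are $M$ and $0$, respectively. Define

$$
M\vartheta_{u,m}=\frac{z_{u,m}-(1-\lambda_{j_0})}{\lambda_{j_0}}\quad(u\in U_{j_0}),\qquad M\vartheta_{u,m}=1+\frac{z_{u,m}}{\lambda_j}\quad(u\in U_j,\ j>j_0).
$$

Each $\vartheta_u$ sums to one. The first expression lies between $2/B-1/B=1/B$ and $(4/3)(B/2+1/4)\le B$. The second lies in $[1/2,3/2]\subset[1/B,B]$.

In $\widetilde w$ the added constants cancel and the differences telescope, so $M\widetilde w_m=v_m^{(j_1)}$ on $\mathcal X$. The claim follows because $2^{-j_1\kappa}\le\sqrt\rho$. ∎

### A.2 Three Sums over Levels

If $\gamma\le2$, let $\mathcal L_0$ be the set of levels with $t_j>t_*$. If $\gamma>2$, let $\mathcal L_0=\varnothing$. Let $\mathcal L_1$ contain the other levels. Put $\mathcal C=\mathcal L_0$ if $\gamma\le1$, and $\mathcal C=\varnothing$ otherwise.

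**Lemma 2.** *Each of the following is at most $C\ell\rho$:*

$$
\text{(a)}\ \Big(\sum_{j:M_j<M}\frac{\lambda_j}{\sqrt{M_j}}\Big)^2,\qquad
\text{(b)}\ \frac{(\sum_jV_j^{1/3})^{3/2}}{\sqrt T},\qquad
\text{(c)}\ \sum_{j\in\mathcal C}\frac{J_jM_j}{n}+\sum_{j\notin\mathcal C}\lambda_j\sqrt{\frac{J_j}{n}} .
$$

*Proof.* At every level, $c\rho\le t_j\le1$, $\lambda_j^2\le Ct_j$ and $J_j\le Ct_j^{-\gamma}$. Also $n_*(\rho)\le n$ and $T_*(\rho)\le T$.

A geometric progression with a fixed ratio other than one sums to at most $C$ times its largest term. Below, a ratio equals one only if $\gamma\in\{1,2\}$. The sum then gains a factor equal to the number of levels, which is at most $C\log(e/\rho)$. No sum is raised to a power above two, so $\ell$ absorbs this factor.

If $j\in\mathcal L_0$, then $t_*<1$. Hence $\bar M(\rho)=M$ and $t_j/(\rho\omega_j)=M(t_j/t_*)^{\gamma/2}\ge M$, so $M_j=M$. On $\mathcal L_1$, the $\omega_j$ form a geometric progression bounded by $C$. Hence $t_j/(\rho\omega_j)\ge c$ and $M_j\le Ct_j/(\rho\omega_j)$ there.

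(a) If $M_j<M$, then $j\in\mathcal L_1$ and $\lambda_j^2/M_j\le C\rho\,\omega_j$. Summing square roots gives the bound.

(b) We have

$$
V_j\le C\rho^{-1}t_*^{2-\gamma}\omega_j\quad(j\in\mathcal L_1),\qquad V_j\le CMt_j^{1-\gamma}\quad(j\in\mathcal L_0).
$$

By (4), $\rho^{-1}t_*^{2-\gamma}\le\rho^2T_*(\rho)$. On $\mathcal L_0$ we have $Mt_j^{1-\gamma}\le M\max\{1,t_*^{1-\gamma}\}=\rho^2T_*(\rho)$. Both progressions are thus bounded by $C\rho^2T$, and summing cube roots gives the bound.

(c) Suppose $\gamma\le1$. Then

$$
\sum_{j\in\mathcal C}J_jM_j\le C\bar M(\rho)t_*^{-\gamma}=C\rho\,n_*(\rho).
$$

For $j\notin\mathcal C$ we have $\lambda_j^2J_j\le Ct_j^{1-\gamma}$, and $t_j^{1-\gamma}\le t_*^{1-\gamma}=\rho^2n_*(\rho)$. If $\gamma>1$, then instead $t_j^{1-\gamma}\le C\rho^{1-\gamma}=C\rho^2n_*(\rho)$ at every level. Summing square roots completes the proof. ∎

### A.3 Approximation Error

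Given the lists, let $\theta^*$ minimise $R_*(w_\theta)$ over the compact convex set $\Theta$.

**Lemma 3.** *There is $Z_0\ge0$ with $\mathbb EZ_0\le C\ell\rho$ and $R_*(w_{\theta^*})^{1/2}\le\xi_*^{1/2}+Z_0^{1/2}$.*

*Proof.* Choose $w\in\mathcal W$ with $R_*(w)^{1/2}\le\xi_*^{1/2}+\rho^{1/2}$, and apply Lemma 1. For $u\in U_j$, set $\theta_u^\circ=\vartheta_u$ if $M_j=M$. Otherwise set

$$
\theta^\circ_{u,r}=\vartheta_{u,m(j,r)}\Big/\sum_{r'}\vartheta_{u,m(j,r')} .
$$

The bounds on $\vartheta_u$ show that $\theta^\circ\in\Theta$.

Consider a level with $M_j<M$, and put $\bar\mu_u=\sum_m\vartheta_{u,m}\mu_m$. Then

$$
\sum_r\theta_{u,r}^\circ\mu_{m(j,r)}(x)-\bar\mu_u(x)=\frac{\sum_rM\vartheta_{u,m(j,r)}\{\mu_{m(j,r)}(x)-\bar\mu_u(x)\}}{\sum_rM\vartheta_{u,m(j,r)}} .
$$

The numerator is a sum of $M_j$ independent centred vectors of norm at most $2B$. The denominator is at least $M_j/B$. The expected squared norm of the ratio is therefore at most $4B^4/M_j$.

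Jensen's inequality over $u$, with weights $b_u(x)$, and Minkowski's inequality over $j$ give

$$
\big(\mathbb E\|f_{\theta^\circ}-f_w\|^2\big)^{1/2}\le C\sqrt\rho+2B^2\sum_{j:M_j<M}\lambda_jM_j^{-1/2}.
$$

Take $Z_0=(\sqrt\rho+\|f_{\theta^\circ}-f_w\|)^2$ and use Lemma 2(a). ∎

### A.4 Optimisation Error

**Lemma 4.** *The variable $Z_1=\widehat L(\bar\theta)-\min_\Theta\widehat L$ satisfies $\mathbb EZ_1\le C\ell\rho$.*

*Proof.* Condition on the data, the fitted pool and the lists, and let $\theta$ minimise $\widehat L$. For $u\in U_j$,

$$
\frac{\partial\widehat L}{\partial\theta_{u,r}}(\theta^s)=\frac{2\lambda_j}{n}\sum_ib_u(x_i)\big\langle\widehat\mu_{m(j,r)}(x_i),\ \widehat f_{\theta^s}(x_i)-\phi(y_i)\big\rangle_{\mathcal H}.
$$

The two draws in a step are conditionally independent, so $G^s$ has conditional mean $\nabla\widehat L(\theta^s)$ given the earlier steps.

Let a subscript $(j)$ select the coordinates of level $j$. Since $|k|\le1$, $\sum_{u\in U_j}b_u^2\le1$ and $|U_j|\le J_j$,

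$$
\mathbb E\|G^s_{(j)}\|_2^2\le16\lambda_j^2M_j^2/\pi_j,\qquad \|\theta^1_{(j)}-\theta_{(j)}\|_2^2\le\|\theta_{(j)}\|_2^2\le B^2J_j/M_j .
$$

We apply the standard projected gradient argument (Zinkevich, 2003) level by level. Projection is nonexpansive, so

$$
2\eta_j\langle G^s_{(j)},\theta^s_{(j)}-\theta_{(j)}\rangle\le\|\theta^s_{(j)}-\theta_{(j)}\|_2^2-\|\theta^{s+1}_{(j)}-\theta_{(j)}\|_2^2+\eta_j^2\|G^s_{(j)}\|_2^2 .
$$

Divide by $2\eta_jS$, sum over $s$ and $j$, take expectations, and use the convexity of $\widehat L$. This yields

$$
\mathbb EZ_1\le\sum_j\Big\{\frac{B^2J_j}{2\eta_jM_jS}+\frac{8\eta_j\lambda_j^2M_j^2}{\pi_j}\Big\}=\frac{4B}{\sqrt S}\sum_j\sqrt{\frac{V_j}{\pi_j}}=\frac{4B}{\sqrt S}\Big(\sum_jV_j^{1/3}\Big)^{3/2}.
$$

Since $S\ge T/3$, Lemma 2(b) applies. ∎

### A.5 Estimation Error

Put $h_\theta=f_\theta-f_{\theta^*}$ and

$$
F_\theta(x,y)=\|f_\theta(x)-\phi(y)\|_{\mathcal H}^2-\|f_{\theta^*}(x)-\phi(y)\|_{\mathcal H}^2 .
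$$

Write $PF_\theta$ and $P_nF_\theta$ for its population and sample means. These involve only the limiting generators. The first-order condition at $\theta^*$ gives

$$
PF_\theta=R_*(w_\theta)-R_*(w_{\theta^*})\ge\|h_\theta\|^2.\tag{6}
$$

We use the Sudakov–Fernique inequality in the following form (Adler and Taylor, 2007, Theorem 2.2.3). If two separable, almost surely bounded Gaussian processes have the same mean function, and the first has no larger increment variances than the second, then the first has no larger expected supremum.

**Lemma 5.** *The variable $Z_2=\sup_{\theta\in\Theta}(PF_\theta-2P_nF_\theta)\ge0$ satisfies $\mathbb EZ_2\le C\ell\rho$.*

*Proof.* Condition on the lists. By (6), $Z_2\le\sup_\theta\{2(P-P_n)F_\theta-\|h_\theta\|^2\}$, and the subtracted term is nonrandom. Symmetrise with a ghost sample, assigning half of that term to each sample. With independent signs $\varepsilon_i$,

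$$
\mathbb EZ_2\le\mathbb E\sup_\theta\Big\{\frac4n\sum_i\varepsilon_iF_\theta(x_i,y_i)-\|h_\theta\|^2\Big\}.
$$

By Jensen's inequality, the right side does not decrease if each $\varepsilon_i$ is replaced by an independent standard normal variable times $\sqrt{\pi/2}$.

Let $W_1,\dots,W_n$ be independent isonormal processes on $\mathcal H$, and set $\mathbb G(h)=n^{-1}\sum_iW_i(h(x_i))$. This is linear on the finite-dimensional span of the functions $b_u\mu_m$, and $\mathbb E\,\mathbb G(h)^2=\|h\|^2/n$. We have

$$
|F_\theta(x,y)-F_{\theta'}(x,y)|\le4\|h_\theta(x)-h_{\theta'}(x)\|_{\mathcal H}.
$$

The Sudakov–Fernique inequality, applied given the data, therefore gives

$$
\mathbb EZ_2\le\mathbb E\sup_\theta\{C_0\mathbb G(h_\theta)-\|h_\theta\|^2\},\qquad C_0=16\sqrt{\pi/2}.
$$

Let $\Pi$ be the orthogonal projection in $L_2(P_X;\mathcal H)$ onto the span of the functions $b_u\mu_{m(j,r)}$ with $j\in\mathcal C$ and $u\in U_j$. This span has an orthonormal basis $e_1,\dots,e_D$ with $D\le\sum_{j\in\mathcal C}J_jM_j$. Since $\|h_\theta\|\ge\|\Pi h_\theta\|$, completing the square gives

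$$
\mathbb E\sup_\theta\{C_0\mathbb G(\Pi h_\theta)-\|h_\theta\|^2\}\le\frac{C_0^2}4\sum_{l=1}^D\mathbb E\,\mathbb G(e_l)^2=\frac{C_0^2D}{4n}.
$$

The remainder $(I-\Pi)h_\theta$ involves only levels outside $\mathcal C$. We have $|\theta_{u,r}-\theta^*_{u,r}|\le B^2/M_j$ and $\|(I-\Pi)(b_u\mu_m)\|^2\le\int b_u\,dP_X$. Hence

$$
\mathbb E\sup_\theta|\mathbb G((I-\Pi)h_\theta)|\le B^2\sum_{j\notin\mathcal C}\lambda_j\sum_{u\in U_j}\Big(\frac1n\int b_u\,dP_X\Big)^{1/2}\le B^2\sum_{j\notin\mathcal C}\lambda_j\sqrt{\frac{J_j}n},
$$

where the last step uses Cauchy–Schwarz and $\sum_{u\in U_j}b_u=1$. Now apply Lemma 2(c). ∎

### A.6 Completion of the Proofs

*Proof of Theorem 1.* Replacing $\widehat f_\theta$ by $f_\theta$ changes $\widehat L(\theta)$ by at most $4\widehat a$, for every $\theta$ and every realisation. Thus $P_nF_{\bar\theta}\le Z_1+8\widehat a$, and

$$
R_*(\widehat w)-R_*(w_{\theta^*})=PF_{\bar\theta}\le Z_2+2Z_1+16\widehat a .
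$$

Use Lemma 3 and (3), noting that $2\widehat a\le\sqrt{8\widehat a}$ because $\widehat a\le2$. For either pair $(R,\xi)$,

$$
\sqrt{R(\widehat w)}\le\sqrt\xi+\sqrt{Z_0}+\sqrt{Z_2+2Z_1+16\widehat a}+\sqrt{8\widehat a}\le\sqrt\xi+\sqrt{Z+72\widehat a},
$$

where $Z=3(Z_0+2Z_1+Z_2)$. Lemmas 3–5 bound $\mathbb EZ$. ∎

*Proof of Theorem 2.* Markov's inequality gives $Z+C\widehat a=o_p(\xi_*)$. Since $\xi_*\le4$, we also have $\widehat a=o_p(\xi_*^{1/2})$, so $\widehat\xi/\xi_*\to1$ in probability by (3). Theorem 1 now gives (5). Under the additional hypothesis, $R_*(\widehat w)\ge\xi_*$ and $\widehat R(\widehat w)^{1/2}\ge\xi_*^{1/2}-\widehat a$. These give the reverse inequalities. ∎

## B Proofs of Theorems 3 and 4

We give one construction for each of $\psi$, $\chi$ and $a$, and use the one corresponding to the largest. The first two follow Assouad's (1983) hypercube method. Constants may now depend on the quantities listed in Theorem 3.

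### B.1 A Family of Instances

All laws are supported on $\{y_+,y_-\}$, which we code as $\pm1$. Such a law is determined by its mean, and the MMD between two of them is $d$ times the distance between their means.

Fix integers $J,H\ge1$ and $1\le N\le M/2$, and real numbers $0<\delta\le1/2$ and $0<\tau\le c_4J^{-\kappa/p}$. The constant $c_4\le1/2$ is chosen below.

**Regions.** Inside the $J$ balls of Assumption 4, with centres $z_j$, choose sets $A_j$ of mass $c_3/J$. Put $A=\bigcup_jA_j$, and split each $A_j$ into $H$ *pieces* of equal mass.

**Generators.** Choose disjoint groups $I_r^+,I_r^-\subset[M]$, $r\in[N]$, each of size $G=\lfloor M/(2N)\rfloor$. Let $s_r:A\to[-1,1]$ be constant on each piece. At $x\in A$, the limiting generators in $I_r^\pm$ have mean $\pm\delta s_r(x)$. All other generator means, including all those off $A$, are zero.

**Target.** Put $\beta=2G\tau\delta/M$, so that

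$$
\frac{\tau\delta}{2N}\le\beta\le\frac{\tau\delta}N\le\frac1{4N}.\tag{7}
$$

For $\sigma\in\{\pm1\}^{J\times N}$, the target has mean $\beta\sum_r\sigma_{jr}s_r(x)$ on $A_j$. Off $A$, it has the constant mean $\nu\in[0,1]$ defined by $d^2\nu^2(1-c_3)=\zeta$.

For a gate $w$, put $v_r^w=\delta(\sum_{m\in I_r^+}w_m-\sum_{m\in I_r^-}w_m)$. Then

$$
R_*(w)=\zeta+d^2\int_AD_w^2\,dP_X,\qquad D_w(x)=\sum_r\{v_r^w(x)-\beta\sigma_{jr}\}s_r(x)\quad(x\in A_j).\tag{8}
$$

**Oracle.** Fix a smooth $\Phi:\mathbb R^q\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius $3/2$. Define

$$
Mw^\sigma_m(x)=1\pm\tau\sum_j\sigma_{jr}\Phi\big((x-z_j)/h\big)\quad(m\in I_r^\pm),
$$

and $Mw_m^\sigma=1$ for the remaining $m$. These weights sum to one.

The bumps have disjoint supports, so the perturbation has Hölder norm at most $C\tau h^{-\kappa}\le Cc_4$. For small enough $c_4$, the scores $\log(Mw^\sigma_m)-\log(Mw^\sigma_M)$ therefore lie in $\mathcal G^\kappa(c_0)$. Thus $w^\sigma\in\mathcal W$. Since $D_{w^\sigma}=0$, we have $\xi_*=\zeta$.

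### B.2 Information in Observations and Adaptive Calls

In Sections B.2 and B.3, the fitted pool equals the limiting pool. Let all the $\sigma_{jr}$, and the values of all the $s_r$ on all pieces, be independent fair signs. Take $H\ge\max\{n^2,2(n+T)\}$. The event $E$ that no piece contains two observed inputs has probability at least $1/2$.

Condition on inputs satisfying $E$ and on the private randomness of the procedure. We may assume that it makes exactly $T$ calls. Let $\mathcal T$ consist of the $n$ responses and the $T$ outputs. It determines the calls made and the gate returned.

**Lemma 6.** *The mutual information satisfies $I(\sigma;\mathcal T)\le\beta^2\min\{nN,3T\delta^2\}$.*

*Proof.* For laws on $\{\pm1\}$ with means $u$ and $v$, the Kullback–Leibler divergence is at most the chi-square divergence:

$$
\mathrm{KL}(u\,\|\,v)\le(u-v)^2/(1-v^2).\tag{9}
$$

Given $s$ and the responses, the outputs are independent of $\sigma$. So $I(\sigma;\mathcal T)\le I(\sigma;y_1,\dots,y_n\mid s)$. Responses off $A$ carry no information. Comparing each response in $A$ with a fair sign through (9) gives the bound $nN\beta^2$.

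For the second bound, let $\mathbb P_\sigma$ be the law of $\mathcal T$ given $\sigma$, averaged over $s$. Let $\mathbb P_0$ be the corresponding law when the target has mean zero on $A$. On $E$, the responses in $A$ are independent fair signs under both laws. The response vector therefore has the same distribution under $\mathbb P_\sigma$ and $\mathbb P_0$.

Consider the history before a call. Each earlier call was a function of its own past, so the likelihood of $s$ factorises over pieces. Under $\mathbb P_0$ it also factorises over $r$. On a given piece, let $\bar s_r$ be the posterior mean of $s_r$ under $\mathbb P_0$.

If the piece contains no observation, the posterior under $\mathbb P_\sigma$ is the same as under $\mathbb P_0$. If it contains $x_i\in A_j$, that posterior is proportional to

$$
\Big(1+y_i\beta\sum_r\sigma_{jr}s_r\Big)\prod_r\frac{1+\bar s_rs_r}2 .
$$

The posterior mean of $s_r$ is then

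$$
\bar s_r+\frac{y_i\beta\sigma_{jr}(1-\bar s_r^2)}{1+y_i\beta\sum_{r'}\sigma_{jr'}\bar s_{r'}} ,
$$

which is within $4\beta/3$ of $\bar s_r$ by (7).

So, whichever call is chosen, the conditional means of its output under the two laws differ by at most $4\beta\delta/3$. Both lie in $[-1/2,1/2]$. By (9), the call contributes at most $(64/27)\beta^2\delta^2$ to the divergence. The chain rule gives $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)\le3T\beta^2\delta^2$, and $I(\sigma;\mathcal T)$ is at most the average of these divergences. ∎

### B.3 The Terms $\psi$ and $\chi$

**Lemma 7.** *If $\beta^2\min\{nN,3T\delta^2\}\le JN/4$, then for some fixed $(\sigma,s)$,*

$$
\mathbb P\{R_*(\widehat w)\ge\zeta+cN\beta^2\}\ge c .
$$

*Proof.* Keep the conditioning of Section B.2, and put $\bar\sigma_{jr}=\mathbb E(\sigma_{jr}\mid\mathcal T)$. Pinsker's inequality and the independence of the $\sigma_{jr}$ give

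$$
\sum_{j,r}\mathbb E\bar\sigma_{jr}^2\le2\sum_{j,r}I(\sigma_{jr};\mathcal T)\le2I(\sigma;\mathcal T)\le JN/2.\tag{10}
$$

At least half the pieces of each $A_j$ contain neither an observation nor a call. On such a piece, the $s_r$ remain independent fair signs given $(\mathcal T,\sigma)$. For $x$ in that piece, let $N'(x)$ count the indices $r$ with $\sigma_{jr}v_r^{\widehat w}(x)\le0$.

Given $(\mathcal T,\sigma)$, the Rademacher sum $D_{\widehat w}(x)$ has second moment at least $\beta^2N'(x)$. Its fourth moment is at most three times the square of its second moment. By the Paley–Zygmund inequality, $D_{\widehat w}(x)^2\ge\beta^2N'(x)/2$ with conditional probability at least $1/12$. Moreover,

$$
\mathbb E\{N'(x)\mid\mathcal T\}\ge\sum_r\frac{1-|\bar\sigma_{jr}|}2\ge\sum_r\frac{1-\bar\sigma_{jr}^2}4 .
$$

Let $\Gamma=\int_A\min\{D_{\widehat w}^2,N\beta^2\}\,dP_X$. Combining these facts with (10) and $\mathbb P(E)\ge1/2$ gives, unconditionally,

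$$
\mathbb E\Gamma\ge\frac12\cdot\frac{c_3}{2J}\cdot\frac{\beta^2}{24}\cdot\frac{JN}8=\frac{c_3N\beta^2}{768}.
$$

Since $\Gamma\le N\beta^2$, the event $\Gamma\ge c_3N\beta^2/1536$ has probability at least $c_3/1536$. This bound holds on average over $(\sigma,s)$, and hence for some fixed value. Now apply (8). ∎

It remains to choose the parameters. Let $\epsilon$ be $\psi$ or $\chi$. Given $N$ and $t$ with $N\epsilon\le t\le1$, set

$$
J=\lceil t^{-\gamma}\rceil,\qquad \tau=c_42^{-\kappa/p}\sqrt t,\qquad \delta=\tfrac12\sqrt{N\epsilon/t}.
$$

These are admissible because $J\le2t^{-\gamma}$. By (7), $c\epsilon\le N\beta^2\le\epsilon/16$. Hence $nN\beta^2\le n\epsilon/16$ and $3T\delta^2\beta^2\le T\epsilon^2/(16t)$. Lemma 7 thus gives an excess risk of order $\epsilon$ whenever

$$
n\le4Nt^{-\gamma}/\epsilon\qquad\text{or}\qquad T\le4Nt^{1-\gamma}/\epsilon^2.\tag{11}
$$

Put $N_\epsilon=\max\{1,\lfloor\bar M(\epsilon)/2\rfloor\}$. It satisfies $\bar M(\epsilon)/4\le N_\epsilon\le\min\{\bar M(\epsilon),M/2\}$. Choose $(N,t)$ as follows.

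| $\epsilon$ | Range | $N$ | $t$ |
|---|---|---|---|
| $\psi$ | $\gamma\le1$ | $N_\epsilon$ | $\epsilon\bar M(\epsilon)$ |
| $\psi$ | $\gamma>1$ | $1$ | $\epsilon$ |
| $\chi$ | $\gamma\le1$ | $N_\epsilon$ | $1$ |
| $\chi$ | $1<\gamma\le2$ | $N_\epsilon$ | $\epsilon\bar M(\epsilon)$ |
| $\chi$ | $\gamma>2$ | $1$ | $\epsilon$ |

In the first two rows, $4Nt^{-\gamma}/\epsilon\ge n_*(\psi)=n$. In the last three, $4Nt^{1-\gamma}/\epsilon^2\ge T_*(\chi)=T$. So (11) holds in every case. This proves the bounds for $\psi$ and $\chi$, with $\widehat a=0$.

### B.4 The Term $a$

Suppose $a>0$. In Section B.1, take $N=J=1$, $\tau=c_4$ and $\delta=\sqrt a/2$. Then $c_4\sqrt a/4\le\beta\le\sqrt a/4$. Let $\sigma$ be a fair sign, and let the values of $s$ on the pieces be independent and uniform on $[-1,1]$.

Off the event $E$, let the fitted pool equal the limiting pool. On $E$, obtain it from the limiting pool by replacing $s$, on each piece that contains an observed input $x_i$, with

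$$
\widetilde s=s+\tfrac12y_i\sigma\beta(s^2-1).
$$

This map is an increasing bijection of $[-1,1]$. Since $d\le1$, we have $\widehat a\le d\delta\beta/2\le a$.

Condition on inputs satisfying $E$. Given $\sigma$, the responses in $A$ are independent fair signs. Given these responses as well, the values of $s$ are independent across pieces, and the value on the piece containing $x_i$ has density $(1+y_i\sigma\beta s)/2$. The corresponding distribution function, evaluated at $s$, is $(1+\widetilde s)/2$. So $\widetilde s$ is uniform on $[-1,1]$, whatever $y_i$ and $\sigma$ are. Consequently, the data and the entire fitted pool are jointly independent of $\sigma$.

Let $A'$ be the union of the pieces without observations. The two pools agree on $A'$, so both risks are at least

$$
\zeta+d^2\int_{A'}(v_1^{\widehat w}-\beta\sigma)^2s^2\,dP_X .
$$

On $E$, the pair $(\widehat w,s|_{A'})$ is independent of $\sigma$. The integrals for $\sigma=1$ and $\sigma=-1$ sum to at least $2\beta^2\int_{A'}s^2\,dP_X$. With conditional probability at least $1/2$, the displayed integral is therefore at least $\beta^2\int_{A'}s^2\,dP_X$.

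As $H\to\infty$, we have $\mathbb P(E)\to1$, and $\int_{A'}s^2\,dP_X\to c_3/3$ in probability. For large $H$, both risks are thus at least $\zeta+d^2c_3\beta^2/6$ with probability at least $1/4$.

Evaluating $\widehat R$ at $w^\sigma$ shows that $\zeta\le\widehat\xi\le\zeta+na^2/H$. Increase $H$ until $na^2/H\le\min\{a,d^2c_3\beta^2/12\}$. Finally, fix a value of $(\sigma,s)$ for which the probability bound holds. This is an instance with excess risk at least $ca$ with probability at least $1/4$, which completes the proof of Theorem 3. ∎

### B.5 Proof of Theorem 4

Here $\ell=1$. Sufficiency follows from the proof of Theorem 2, whose bounds are uniform over instances.

For necessity, suppose that $(\rho+a_n)/\zeta_n\ge c'>0$ along a subsequence. Apply Theorem 3 with $\zeta=\zeta_n$ and $a=a_n$. For any procedure, it gives admissible instances on which, with probability at least $c$,

$$
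\frac{R(\widehat w)}{\xi}\ge1+\frac{c(\rho+a_n)}{\zeta_n+a_n}\ge1+\frac{c}{1+1/c'} .
$$

So (5) cannot hold uniformly. ∎
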